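\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title[A short convergence proof for Langevin splitting methods]{A short pathwise proof of first-order convergence of conservative splitting methods for the stochastic Langevin equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Dang, Hong and Zhang introduced a class of splitting methods for the stochastic Langevin equation with a quartic potential and proved that they have strong order one. We give a short self-contained proof of this theorem. Along both the exact and the numerical solution, the square root of the Hamiltonian is controlled by an It\^o integral with a bounded integrand. One pathwise application of the discrete Gr\"onwall inequality then gives order one. No intermediate splitting system, stochastic Gr\"onwall inequality or preliminary rate is needed. The argument also removes the moment assumption on the increments and the time-dependent restriction on the step-size, and it bounds the maximal error over the grid. We deduce the first-order convergence of the ergodic limit, and we extend the strong estimate to general superquadratic potentials in any dimension.
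\end{abstract}
\keywords{Stochastic Langevin equation $\cdot$ Splitting method $\cdot$ Strong convergence $\cdot$ Exponential integrability $\cdot$ Ergodic limit}

\maketitle

\section{Introduction}
This paper concerns the error analysis of splitting methods for the stochastic Langevin equation
\begin{equation}\label{sde}
\left\{\begin{aligned}
dP(t)&=-\upsilon P(t)\,dt-\nabla U(Q(t))\,dt+\sigma\,dW_t,\\
dQ(t)&=P(t)\,dt.
\end{aligned}\right.
\end{equation}
Here $\upsilon,\sigma>0$, $W$ is a standard Wiener process, and $X=(P,Q)^\top$ starts from a deterministic point $X_0$. Following Chen, Dang, Hong and Zhang \cite{CDHZ}, we work in $\R^2$ with $U(q)=q^4/4$. Other potentials and dimensions are covered by Proposition \ref{prop:general}.

\subsection{Strong convergence and exponential integrability}
The methods of \cite{CDHZ} alternate between a deterministic step that conserves
\[
H(p,q)=\frac{p^2}{2}+\frac{q^4}{4}+\frac{\upsilon}{2}pq
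\]
and an exactly solved linear stochastic equation. The main convergence result, \cite[Theorem 3.1]{CDHZ}, says that consistent methods of this form have strong order one.

The drift of \eqref{sde} is neither globally Lipschitz nor globally monotone. Its local Lipschitz constant grows like $q^2$, so a Gr\"onwall argument produces the exponential of an unbounded random variable. The usual remedy is an exponential moment bound for the energy, of the form
\begin{equation}\label{usual}
\sup_{t\in[0,T]}\E\exp\big\{e^{-\sigma^2t}H(X(t))\big\}<\infty,
\end{equation}
together with its analogue for the numerical solution; see \cite{CHJ,HJW}.

\subsection{Earlier proofs, main idea, and outline}
The proof in \cite{CDHZ} places the exactly solved splitting system between the equation and the scheme. It uses polynomial and exponential moment bounds for all three processes and expands the squares of the two resulting errors. One error is estimated by a stochastic Gr\"onwall inequality and the other by the discrete one. The step-size must be small, depending on $T$, so that the exponents fit into \eqref{usual}.

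For related splitting schemes, Cui, Hong and Sheng \cite{CHS}, Dai, Jiang and Wang \cite{DJW}, and Dai, Liu, Jin and Sun \cite{DLJS} first prove order $\frac12$ and then raise it to one by a second argument. Dai and Wang \cite{DW} obtain order one, uniformly in time, for tamed schemes from general perturbation estimates. The error in the ergodic limit is estimated in \cite{CDHZ}, and for explicit schemes in \cite{CCHT}, through Talay's theorem \cite{Talay} on the decay of derivatives of solutions of the Kolmogorov equation.

Our proof rests on two observations.
\begin{itemize}
\item[(i)] The local Lipschitz constant is at most a multiple of $V=\sqrt{2H+c_0}$, and $V$ has a bounded derivative in the direction of the noise. The Hamiltonian drift and the conservative step both leave $V$ unchanged. Hence one It\^o computation shows, for both solutions, that the \emph{running maximum} of $V$ has exponential moments of \emph{every} order. This replaces all the moment estimates, and no constant has to be made small.
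\item[(ii)] The noise cancels in the difference of the two solutions. If this difference is not squared, and the local errors are summed before absolute values are taken, the only martingale left is a Wiener integral with an integrand of size $\tau$, the step-size.
\end{itemize}
Together they give the pathwise bound $\max_{t_n\le T}|X(t_n)-X_n|\le\tau e^{CK}$, where $K$ has Gaussian tails uniformly in $\tau$.

The individual devices are known. Exponentials of the square root of an energy serve as Lyapunov functions for Langevin schemes in \cite{DEMS}. Cancelling the noise by variation of constants and arguing pathwise is how order $\frac12$ is obtained in \cite{DJW,DLJS}. Kloeden and Rosa \cite{KR} treat the accumulated quadrature error as a single stochastic integral for random ordinary differential equations, and a one-step version of that identity appears in \cite{CDHZ}. Our contribution is to combine them into a direct proof of order one. For the ergodic limit we follow the principle that a finite-time error bound and geometric ergodicity control the invariant measure \cite{SS,MSH}, and we use the coupling of Guillin and Wang \cite{GW}.

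Section \ref{sec:methods} recalls the methods and proves (i). Section \ref{sec:order} proves the strong convergence theorem and then derives the result on the ergodic limit. Appendix \ref{app} contains two further proofs, neither of which is needed for the strong convergence theorem.

The letter $C$ stands for a deterministic positive constant that can change from line to line. It may depend on $\upsilon$, $\sigma$, $T$ and the constants in the hypotheses. It never depends on the step-size or the time index, and it depends on $X_0$ only where this is indicated.

\section{The splitting methods}\label{sec:methods}
In this section, we describe the methods of \cite{CDHZ} and prove the one a priori estimate that we need.

\subsection{Construction}
Put $\gamma:=\upsilon/2$, $\Sigma:=(\sigma,0)^\top$ and, for $x=(p,q)^\top$,
\[
F(x):=(-\partial_qH,\partial_pH)^\top=(-\gamma p-q^3,\;p+\gamma q)^\top.
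\]
Then \eqref{sde} reads
\begin{equation}\label{sde2}
dX=F(X)\,dt-\gamma X\,dt+\Sigma\,dW_t .
\end{equation}
Let $\tau\in(0,1)$ and $t_n:=n\tau$. Let $\Upsilon_\tau:\R^2\to\R^2$ be a measurable one-step map for $\dot x=F(x)$ that is conservative, meaning $H\circ\Upsilon_\tau=H$. The numerical solution $X_n=(P_n,Q_n)^\top$ starts from $X_0$ and is given by
\begin{equation}\label{scheme}
\bar X_n:=\Upsilon_\tau(X_n),\qquad
X_{n+1}:=e^{-\gamma\tau}\bar X_n+\int_{t_n}^{t_{n+1}}e^{-\gamma(t_{n+1}-s)}\Sigma\,dW_s .
\end{equation}
We write $\Delta_n=(\mathcal A^n_\tau,\mathcal B^n_\tau)^\top:=\bar X_n-X_n$ for the deterministic increment. For example, the average vector field method is defined by $\Delta_n=\tau\int_0^1F(X_n+\theta\Delta_n)\,d\theta$.

\subsection{Exponential integrability of the running maximum}
Let $c_0:=1+\gamma^4/2$ and
\[
V(x):=\sqrt{2H(x)+c_0}=\sqrt{1+(p+\gamma q)^2+\tfrac12(q^2-\gamma^2)^2}\ \ge1 .
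\]
The second expression shows that $V$ is comparable to $1+|p|+q^2$. In particular,
\begin{equation}\label{growth}
|x|\le CV(x),\qquad |F(x)|\le CV(x)^2,\qquad |F(x)-F(y)|\le C\big(V(x)+V(y)\big)|x-y| .
\end{equation}
Since $x\cdot\nabla H=2H+q^4/2\ge V^2-c_0$, differentiation gives
\begin{equation}\label{deriv}
|\partial_pV|=\frac{|p+\gamma q|}{V}\le1,\qquad
\partial_p^2V=\frac{1-(\partial_pV)^2}{V}\le1,\qquad
x\cdot\nabla V\ge V-c_0 .
\end{equation}

Fix $T>0$. Let $\mathcal M$ be the class of It\^o integrals $M(t)=\int_0^t\eta_s\,dW_s$, $t\in[0,T]$, with $|\eta|\le1$, and put $M^*:=\sup_{t\le T}|M(t)|$. The exponential martingale gives $\E e^{\pm\lambda M(T)}\le e^{\lambda^2T/2}$. Doob's $L^2$ inequality for the submartingales $e^{\pm\lambda M/2}$ therefore yields
\begin{equation}\label{doob}
\E e^{\lambda M^*}\le 8e^{\lambda^2T/2}\qquad\text{for all }\lambda>0,\ M\in\mathcal M .
\end{equation}

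\begin{lemma}\label{lem:V}
Let $C_0:=\gamma c_0+\sigma^2/2$. There are $M_1,M_2\in\mathcal M$ such that, almost surely, for all $t,t_n\in[0,T]$,
\[
V(X(t))\le V(X_0)+C_0T+\sigma M_1^*,\qquad V(X_n)\le V(X_0)+C_0T+\sigma M_2^* .
\]
\end{lemma}

\begin{proof}
On $[t_n,t_{n+1})$ let $Y$ solve $dY=-\gamma Y\,dt+\Sigma\,dW_t$ with $Y(t_n)=\bar X_n$. Its left limit at $t_{n+1}$ is $X_{n+1}$. As $\Upsilon_\tau$ conserves $V$, the process $V(Y(t))$ is continuous and equals $V(X_n)$ at $t_n$. As $F\cdot\nabla V=0$, It\^o's formula takes the same form for $Z=X$ and for $Z=Y$, and \eqref{deriv} gives
\begin{equation}\label{ito}
\begin{aligned}
dV(Z)&=\Big(-\gamma Z\cdot\nabla V(Z)+\frac{\sigma^2}{2}\partial_p^2V(Z)\Big)dt+\sigma\,\partial_pV(Z)\,dW_t\\
&\le\big(C_0-\gamma V(Z)\big)\,dt+\sigma\,\partial_pV(Z)\,dW_t .
\end{aligned}
\end{equation}
Drop the term $-\gamma V(Z)$, integrate, and recall that $|\partial_pV|\le1$. Applied up to the explosion time, the same bound shows that $X$ exists globally.
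\end{proof}

\section{Convergence orders}\label{sec:order}
In this section, we state the strong and the weak result and then prove them in turn. The first contains \cite[Theorem 3.1]{CDHZ}.

\begin{theorem}\label{thm:strong}
Let $T>0$. Assume that, almost surely, for all $t_n\in[0,T]$,
\begin{equation}\label{cons}
\big|\tau^{-1}\Delta_n-F(X_n)\big|\le C\big(|\mathcal A^n_\tau|^a+|\mathcal B^n_\tau|^b\big)\,\Theta(X_n,\bar X_n),
\end{equation}
where $a,b\ge1$ are fixed and $\Theta$ is a fixed function of polynomial growth. Then, for every $r>0$ and $\tau\in(0,1)$,
\[
\Big\|\max_{t_n\in[0,T]}|X(t_n)-X_n|\Big\|_{L^r(\Omega)}\le C(r,T,X_0)\,\tau .
\]
\end{theorem}

\begin{remark}
Condition \eqref{cons} is the pair of conditions (17)--(18) of \cite{CDHZ} in vector form. The further assumption (19) there, a moment bound on $\tau^{-1}\Delta_n$, is not needed: it follows from Step 1 below, Lemma \ref{lem:V} and \eqref{doob}. Each step-size is treated separately, so a method that is defined only for small $\tau$ is covered for those $\tau$. As in the proof in \cite{CDHZ}, the constant depends on the order of the moment. This is unavoidable, because $Q_1$ is deterministic and $Q(\tau)$ is unbounded.
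\end{remark}

The second result is the estimate of \cite[Theorem 3.2]{CDHZ}. Let $\pi$ be the Gibbs measure of \eqref{sde}, with density proportional to $\exp\{-\frac{2\upsilon}{\sigma^2}(\frac{p^2}{2}+\frac{q^4}{4})\}$. Existence and uniqueness of a numerical invariant measure are the subject of \cite[Proposition 2.2]{CDHZ}, which we neither use nor reprove.

\begin{theorem}\label{thm:weak}
Assume that \eqref{cons} holds for every initial value, with the same $C,a,b,\Theta$. Let $|g(x)-g(y)|\le C(1+|x|+|y|)^l|x-y|$ for some $l\ge0$. Then, for $\tau\in(0,1)$, every invariant probability measure $\pi_\tau$ of \eqref{scheme} satisfies $|\pi(g)-\pi_\tau(g)|\le C(g)\,\tau$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
\textit{Step 1. The conservative step is an Euler step up to $O(\tau^2)$.}
Put $v:=V(X_n)=V(\bar X_n)$. By \eqref{growth}, each of $|X_n|$, $|\bar X_n|$ and $|\Delta_n|$ is at most $Cv$. Since $a,b\ge1$, condition \eqref{cons} gives, for some fixed $k\ge1$,
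\[
|\Delta_n-\tau F(X_n)|\le C\tau v^k|\Delta_n| .
\]
Inserting $|\Delta_n|\le Cv$ on the right and using $|F(X_n)|\le Cv^2$, we get $|\Delta_n|\le C\tau v^{k+1}$. Inserting this better bound, we get
\begin{equation}\label{euler}
|\Delta_n-\tau F(X_n)|\le C\tau^2V(X_n)^{2k+1}.
\end{equation}

\textit{Step 2. The quadrature error along the exact solution is $O(\tau)$.}
Let $G(s):=e^{\gamma s}F(X(s))$, and let $w(s):=t_{j+1}-s\in[0,\tau]$ for $s\in[t_j,t_{j+1})$. Integration by parts on each subinterval gives
\[
R_n:=\int_0^{t_n}G(s)\,ds-\tau\sum_{j<n}G(t_j)=\int_0^{t_n}w(s)\,dG(s).
\]
By It\^o's formula,
\[
dG=e^{\gamma s}\big(\mu(X)\,ds+\sigma(-\gamma,1)^\top dW_s\big),\qquad
\mu(x):=\big((\gamma^2-3q^2)p,\;\gamma^2q-q^3\big)^\top,
\]
and $|\mu|\le CV^2$. The process $M_3(t):=\int_0^t\tau^{-1}w(s)e^{\gamma(s-T)}dW_s$ belongs to $\mathcal M$. Set
\[
K:=V(X_0)+M_1^*+M_2^*+M_3^*\ \ge1 .
\]
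By Lemma \ref{lem:V}, both $V(X(t))$ and $V(X_n)$ are at most $CK$ on $[0,T]$. Hence, for $t_n\le T$,
\begin{equation}\label{quad}
|R_n|\le C\tau(K^2+M_3^*)\le C\tau K^2 .
\end{equation}

\textit{Step 3. The pathwise Gr\"onwall argument.}
From \eqref{sde2} and \eqref{scheme},
\begin{align*}
e^{\gamma t_n}X(t_n)&=X_0+\int_0^{t_n}G(s)\,ds+\int_0^{t_n}e^{\gamma s}\Sigma\,dW_s,\\
e^{\gamma t_n}X_n&=X_0+\sum_{j<n}e^{\gamma t_j}\Delta_j+\int_0^{t_n}e^{\gamma s}\Sigma\,dW_s .
\end{align*}
The error $\varepsilon_n:=X(t_n)-X_n$ thus satisfies
\begin{equation}\label{identity}
e^{\gamma t_n}\varepsilon_n=R_n+\sum_{j<n}e^{\gamma t_j}\big(\tau F(X_j)-\Delta_j\big)+\tau\sum_{j<n}e^{\gamma t_j}\big(F(X(t_j))-F(X_j)\big).
\end{equation}
We bound the three terms by \eqref{quad}, \eqref{euler} and \eqref{growth}, respectively, and obtain
\begin{equation}\label{recursion}
|\varepsilon_n|\le C\tau K^{2k+1}+CK\tau\sum_{j<n}|\varepsilon_j|,\qquad t_n\le T .
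\end{equation}
Since $K\ge1$, the discrete Gr\"onwall inequality gives
\begin{equation}\label{pathwise}
\max_{t_n\le T}|\varepsilon_n|\le C\tau K^{2k+1}e^{CKT}\le\tau e^{C_1K}\qquad\text{almost surely},
\end{equation}
with $C_1$ independent of $\tau$ and $X_0$. Finally, \eqref{doob} and H\"older's inequality give
\begin{equation}\label{Kmoment}
\E e^{\lambda K}\le 8\exp\big\{\lambda V(X_0)+\tfrac92\lambda^2T\big\}\qquad\text{for all }\lambda>0 .
\end{equation}
The choice $\lambda=rC_1$ completes the proof.
\end{proof}

We turn to Theorem \ref{thm:weak}. Write $\E_x$ for the expectation when $X_0=x$, and put $S_t\varphi(x):=\E_x\varphi(X(t))$. We use two properties of the exact equation. The first is its geometric ergodicity, due to Mattingly, Stuart and Higham \cite[Theorem 3.2]{MSH}. Their theorem applies to $U(q)=q^4/4$, and their Lyapunov function is comparable to $V^2$. It states that for each $m\ge2$ there are $C,c>0$ such that
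\begin{equation}\label{ergodic}
|S_t\varphi-\pi(\varphi)|\le Ce^{-ct}V^m\qquad\text{for all $t\ge0$ and all measurable $\varphi$ with $|\varphi|\le V^m$.}
\end{equation}
The second is a smoothing estimate, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:smooth}
If $m\ge1$ and $\varphi$ is measurable with $|\varphi|\le V^m$, then
\[
|S_1\varphi(x)-S_1\varphi(y)|\le C(m)\big(V(x)+V(y)\big)^{m+1}|x-y| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
\textit{Step 1. For every $\lambda>0$ we have $\pi_\tau(e^{\lambda V})\le C(\lambda)$.}
Keeping the term $-\gamma V$ in \eqref{ito}, we find
\[
V(X_n)\le e^{-\gamma t_n}V(X_0)+\frac{C_0}{\gamma}+\sigma\int_0^{t_n}e^{-\gamma(t_n-s)}\partial_pV(Y(s))\,dW_s .
\]
The integral has quadratic variation at most $1/(2\gamma)$, so $\E_xe^{\lambda V(X_n)}\le C(\lambda)\exp\{\lambda e^{-\gamma t_n}V(x)\}$. By invariance, for every $L>0$,
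\[
\pi_\tau\big(L\wedge e^{\lambda V}\big)\le\pi_\tau\big(L\wedge C(\lambda)\exp\{\lambda e^{-\gamma t_n}V\}\big).
\]
Let $n\to\infty$ and then $L\to\infty$.

\textit{Step 2. Telescoping.}
Here constants may depend on $g$. Let $N:=\lceil1/\tau\rceil$, so that $t_N\in[1,2]$. Put $g_j:=S_{jt_N}g$ and $m:=l+2$, so that $|g|\le CV^m$. Then
\[
|g_j(x)-g_j(y)|\le Ce^{-cj}\big(V(x)+V(y)\big)^{m+1}|x-y|,\qquad j\ge0 .
\]
For $j=0$ this follows from the assumption on $g$. For $j\ge1$ it follows from \eqref{ergodic} and Lemma \ref{lem:smooth}, because $g_j-\pi(g)=S_1\big(S_{jt_N-1}g-\pi(g)\big)$. Since $g_{j+1}(x)=\E_xg_j(X(t_N))$, the estimates \eqref{pathwise} and \eqref{Kmoment} with $T=2$ give
\[
|\E_xg_j(X_N)-g_{j+1}(x)|\le C\tau e^{-cj}\,\E_x\big[K^{m+1}e^{C_1K}\big]\le C\tau e^{-cj}e^{(C_1+1)V(x)} .
\]
Integrating against $\pi_\tau$, and using invariance and Step 1, we get $|\pi_\tau(g_j)-\pi_\tau(g_{j+1})|\le C\tau e^{-cj}$. By \eqref{ergodic} and Step 1, $\pi_\tau(g_j)\to\pi(g)$. Summing over $j\ge0$ completes the proof.
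\end{proof}

The quartic potential is used in \cite{CDHZ} as a model case. Our proof of the strong order carries over to general superquadratic potentials after a change of norm; the details are in Appendix \ref{app}.

\begin{proposition}\label{prop:general}
Let $P,Q,W$ take values in $\R^d$. Let $U\in C^2(\R^d)$ satisfy
\[
\|\nabla^2U(q)\|\le C(1+|q|^{\kappa-2}),\qquad q\cdot\nabla U(q)\ge c|q|^\kappa-C
\]
for some $\kappa>2$ and $c>0$. Then Theorem \ref{thm:strong} holds with $H=\frac12|p|^2+U(q)+\gamma p\cdot q$, $F=(-\gamma p-\nabla U(q),\,p+\gamma q)^\top$ and $\Sigma=(\sigma I_d,0)^\top$.
\end{proposition}

\appendix
\section{Remaining proofs}\label{app}
This appendix proves Lemma \ref{lem:smooth} and Proposition \ref{prop:general}.

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
We use a coupling by change of measure, as in \cite{GW}. Take $T=1$, $X_0=x$ and $K_1:=V(x)+M_1^*$, so that $V(X(t))\le CK_1$ on $[0,1]$. By \eqref{doob} and Markov's inequality, $\mathbb P(M_1^*>z)\le8e^{-z^2/2}$ for $z>0$. Hence $\E e^{K_1^2/8}<\infty$.

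For $|y-x|\le1$, let $h$ be the polynomial of degree at most three with $(h'(0),h(0))^\top=y-x$ and $h(1)=h'(1)=0$. The process $X+(h',h)^\top$ starts from $y$ and equals $X$ at time $1$. It solves \eqref{sde} with $W$ replaced by $W+\int_0^\cdot u\,ds$, where
\[
\sigma u:=h''+\upsilon h'+(Q+h)^3-Q^3,\qquad |u|\le C|x-y|K_1 .
\]
Put $I:=\int_0^1u\,dW$, $J:=\int_0^1u^2\,ds$ and $\rho:=e^{-I-J/2}$. For $y$ close to $x$, Novikov's condition holds. Girsanov's theorem and uniqueness in law then give $\E\rho=1$ and
\[
S_1\varphi(y)-S_1\varphi(x)=\E\big[(\rho-1)\varphi(X(1))\big].
\]
Since $\rho^2=(e^{-4I-8J})^{1/2}e^{3J}$ and $\E e^{-4I-8J}\le1$, the Cauchy--Schwarz inequality yields
\[
\E(\rho-1)^2=\E\rho^2-1\le(\E e^{6J})^{1/2}-1\le\E e^{C|x-y|^2K_1^2}-1 .
\]
By the Cauchy--Schwarz inequality and dominated convergence,
\[
\limsup_{y\to x}\frac{|S_1\varphi(y)-S_1\varphi(x)|}{|y-x|}\le C\|K_1\|_{L^2(\Omega)}\|K_1^m\|_{L^2(\Omega)}\le CV(x)^{m+1}
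\]
at every $x$. On the segment between any two points $x$ and $y$ we have $V\le C(V(x)+V(y))$, because $1+|p|+q^2$ is convex. The mean value inequality for Dini derivatives along this segment proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Integrating the hypotheses along rays shows that $U(q)$ is comparable to $|q|^\kappa$ for large $|q|$. Choose $c_0$ so that $2U(q)-\gamma^2|q|^2+c_0\ge1$, and define
\[
V^2:=2H+c_0=|p+\gamma q|^2+\big(2U(q)-\gamma^2|q|^2+c_0\big).
\]
Then $V\ge1$ is comparable to $1+|p|+|q|^{\kappa/2}$. Moreover, $|\nabla_pV|\le1$, $\sum_i\partial_{p_i}^2V\le d$, and
\[
V\,x\cdot\nabla V=|p+\gamma q|^2+q\cdot\nabla U(q)-\gamma^2|q|^2\ge-C .
\]
The drift of $V(Z)$ is therefore bounded above, and Lemma \ref{lem:V} holds with another $C_0$.

We follow the proof of Theorem \ref{thm:strong}. Step 1 is unchanged, since $|x|\le CV$ and $|F|\le CV^2$. In Step 2, the formula for $dG$ is valid because $F$ is affine in $p$ and $Q$ is continuously differentiable. Now
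\[
\mu(x)=\big(\gamma^2p-\nabla^2U(q)p,\;\gamma^2q-\nabla U(q)\big)^\top,\qquad |\mu|\le CV^3 .
\]
In the definition of $K$, replace $M_3^*$ by the sum of the maxima of the $d$ components of $M_3$. Then $|R_n|\le C\tau K^3$, and \eqref{Kmoment} holds with $(d+2)^2$ in place of $9$.

In Step 3, the Lipschitz constant of $\nabla U$ on the ball $\{|q|^{\kappa/2}\le CK\}$ is at most $CK^2$. As the argument is pathwise, we may estimate \eqref{identity} in the random norm $|x|_K:=|p|+K|q|$, which satisfies $|x|\le|x|_K\le2K|x|$. For $x=(p,q)^\top$ and $x'=(p',q')^\top$ in $\{V\le CK\}$,
\[
|F(x)-F(x')|_K\le(\gamma+K)|p-p'|+(CK^2+\gamma K)|q-q'|\le CK|x-x'|_K .
\]
Thus \eqref{recursion} holds in this norm with $K^{2k+2}$ in place of $K^{2k+1}$, and the proof ends as before.
\end{proof}

\end{document}
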